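# Stochastic Bandits under Blind Unbounded Attack: Logarithmic Regret at Every Attack Probability Below One

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Guan et al. (2020), an adversary adds an arbitrary unbounded value to the reward with probability $\rho$ in each round. Known defenses need $\rho$ to lie below a gap-dependent threshold smaller than $1/2$. We ask what such an adversary can do if it is *blind*: it knows the whole past, but fixes its attack value before the current arm and reward are drawn. We show that the threshold then disappears. For arbitrary unknown bounded reward laws and every $\rho<1$, one algorithm, which is not told $\rho$, has regret $\mathcal O(\sum_j\log T/\Delta_j)$, the attack-free order. As $\rho\to1$, the optimal regret grows by the factor $(1-\rho)^{-2}$, up to powers of $\log\frac1{1-\rho}$, and the minimax regret is $\tilde\Theta(\min\{T,\sqrt{KT}/(1-\rho)\})$. We obtain nearly matching minimax bounds for every tail condition on the clean rewards. For example, a blind attack raises the minimax regret for rewards of finite variance from about $T^{1/2}$ to about $T^{3/4}$. If the adversary sees either the current arm or the current rewards, the worst-case regret is linear for every $\rho>0$. The main tool is a Bernstein inequality for entire functions in which the weight is an arbitrary characteristic function of a law with an atom.

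## 1 Introduction

How much corrupted feedback a bandit algorithm can survive depends on what restricts the adversary. Three restrictions are relevant here.

- **A budget.** The total size of the perturbations is limited, and the regret grows with this limit (Lykouris, Mirrokni, and Paes Leme 2018).
- **A bounded common shift.** Every round may be perturbed, but by a bounded amount that does not depend on the current arm (Krishnamurthy, Wu, and Syrgkanis 2018; Zierahn et al. 2026).
- **A small attack probability.** A round is attacked with probability $\rho$, by a value of any size. Guan et al. (2020) obtain $\mathcal O(\log T)$ regret with median-based algorithms. For Gaussian arms they require $\rho<\Phi(\Delta_{\min}/4\sigma)-1/2$.

In the third model the player observes $\tilde X_{j,t}+\eta_t$ in an attacked round. The value $\eta_t$ carries no arm index. Yet the catastrophic example of Guan et al. and the attack in their simulations both choose $\eta_t$ according to the arm just pulled. Two powers are therefore at work: unbounded values, and knowledge of the current round. A wideband interferer that cannot react within one time slot has only the first. How much harm does unboundedness do on its own?

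The answer is not immediate. The mean of a single arm is still not identifiable. Medians need not rank arms of different shapes by their means. When $\rho>1/2$, most observations are outliers, placed by an adversary that adapts to the past. We show that *differences* of means can nevertheless be learned, and we determine the cost.

### 1.1 Our Contributions

Write $p=1-\rho$.

- We propose **cross-relation elimination (CR-Elim)**. For bounded rewards and every $\rho<1$, the coefficient of $\log T$ in its regret is $\mathcal O\big(p^{-2}\log^4(e/p)\sum_j1/\Delta_j\big)$. We also give a high-probability bound that is free of the horizon and logarithmic in the failure probability (Theorems 1 and 2).
- We prove **nearly matching lower bounds** (Theorem 3). The factor $p^{-2}$ is necessary, so a blind attack is worse than erasing the attacked rounds, which would cost a factor $p^{-1}$. For fixed $\rho$, we find the worst-case number of pulls of an arm with a given gap up to a constant factor, for bounded, sub-Gaussian and heavy-tailed rewards.
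- We show that **both parts of blindness are needed** (Theorem 4).
- We prove a **weighted Bernstein inequality** (Lemma 1) that assumes no regularity of the weight.

### 1.2 Related Works

**Bandits with unbounded corruption.** Altschuler, Brunel, and Malek (2019) study best arm identification under contamination. Agrawal et al. (2024) give an asymptotically optimal algorithm for unit-variance Gaussian arms. They show that logarithmic regret requires $\rho<1/2$ and gaps above $2\Phi^{-1}(1/(2p))$. These adversaries, like that of Guan et al., know more than ours. Our results describe what is gained when that knowledge is withheld.

**Common shifts.** Semiparametric bandits remove an arm-independent shift by randomizing the arm (Krishnamurthy, Wu, and Syrgkanis 2018; Kim, Kim, and Oh 2025), and we borrow this idea. Zierahn et al. (2026) show that shifts bounded by $U$ add order $U^2$ to the effective variance in best arm identification. They also observe that deterministic sampling fails. These guarantees all need a bound on the shift. We assume only that it vanishes with positive probability.

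**Estimation under oblivious noise.** Kotekal and Gao (2024) and Diakonikolas et al. (2026) use characteristic functions to estimate a mean under shift contamination, for a known noise shape and $\rho<1/2$. In regression, d'Orsi, Novikov, and Steurer (2021) tolerate any $\rho<1$ at a cost $p^{-2}$. Their noise is independent of the design, which in our setting would force all arms to have the same shape.

The closest work is by Diakonikolas et al. (2023). They estimate the difference of the means of two unknown laws of bounded variance, both convolved with the same noise having an atom of mass $p$. Their noise is i.i.d., and accuracy $\mathcal O(\Delta)$ takes $\tilde{\mathcal O}(\Delta^{-5}(\mathcal O(1)/p)^{2/\Delta})$ samples. CR-Elim separates two arms with $\tilde{\mathcal O}(p^{-2}\Delta^{-2})$ samples for bounded rewards and $\tilde{\mathcal O}(p^{-2}\Delta^{-4})$ for bounded second moments, against adaptive noise.

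**Techniques.** The cross relation comes from blind channel identification (Xu et al. 1995), and elimination from Even-Dar, Mannor, and Mansour (2006). Our hardest attack is the geometric privacy mechanism (Ghosh, Roughgarden, and Sundararajan 2012). Our exponents agree with those of locally private bandits with bounded rewards (Ren et al. 2020) and locally private mean estimation (Duchi, Jordan, and Wainwright 2018), although our player neither chooses nor knows the noise. Weighted Bernstein inequalities are known for doubling weights (Mastroianni and Totik 2000). Our weights may vanish on intervals, and we do not know an earlier form of Lemma 1.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $j$ has an unknown reward law $F_j$, mean $\mu_j$, and gap $\Delta_j=\mu^*-\mu_j$, where $\mu^*=\max_k\mu_k$. Fix $\rho\in(0,1)$ and $p=1-\rho$.

Let $\mathcal H_{t-1}$ contain everything that happened before round $t$, together with the adversary's private randomness. A **blind adversary** chooses any $\mathcal H_{t-1}$-measurable real value $\eta_t$. The player draws an arm $I_t$, using its past observations and fresh randomness, and observes only
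$$X_t=\tilde X_{I_t,t}+B_t\eta_t,\qquad \tilde X_{j,t}\sim F_j,\quad B_t\sim\mathrm{Bernoulli}(\rho).$$
The clean rewards $\tilde X_{j,t}$ and the indicator $B_t$ are independent of one another and of $(\mathcal H_{t-1},I_t)$. The adversary may know the algorithm and the laws $F_j$.

The regret is $R_T=\sum_{t\le T}\Delta_{I_t}$, and the pseudo-regret is $\bar R_T=\mathbb E R_T$.

**Notations:** $T_j$ is the number of pulls of arm $j$ in the first $T$ rounds. A law $P$ has mean $\mu(P)$ and characteristic function $\varphi_P(\xi)=\int e^{i\xi x}dP(x)$. We abbreviate $\varphi_{F_j}$ to $\varphi_j$. The letter $C$ denotes absolute constants, $\Phi$ is the standard Gaussian distribution function, and
$$\kappa=\frac{p}{25\log^2(e/p)},\qquad \nu=\frac{1-p^2}{4p^2}.$$

## 3 Cross-Relation Elimination

### 3.1 Algorithm Overview

Suppose that the player samples uniformly from a set of arms. A blind adversary then perturbs all of them in the same way on average. The observed characteristic function of arm $j$ is approximately $g_j=\varphi_jh$, where $h$ is unknown but common to all arms. Hence
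$$g_j\varphi_k\approx g_k\varphi_j .$$
This *cross relation* does not involve the attack and is linear in the unknown pair of laws. We discard arm $j$ once every admissible pair that satisfies the relation ranks $j$ below $k$.

> **Algorithm 1: CR-Elim**
>
> **Input:** $K$, a class $\mathcal F$ containing all reward laws, and $\delta\in(0,1)$.
>
> Set $S=\{1,\dots,K\}$. For phases $m=1,2,\dots$:
>
> 1. Set $\varepsilon=2^{-m}$, $\lambda=\log(9K16^m/\delta)$ and $n=\lceil25\lambda/\varepsilon^2\rceil$. Set $\chi(x)=(1-\varepsilon|x|/2)_+$ and $\Xi=\varepsilon^2\mathbb Z\cap[-1/\varepsilon,1/\varepsilon]$.
> 2. For $n|S|$ rounds, draw $I_t$ uniformly from $S$, afresh in each round.
> 3. For $j\in S$ and $\xi\in\Xi$, compute $g_j(\xi)=\frac1n\sum_t\mathbf 1\{I_t=j\}\chi(X_t)e^{i\xi X_t}$, summing over this phase.
> 4. For $j,k\in S$, say that $k$ *beats* $j$ if there are no $P,Q\in\mathcal F$ with $\mu(P)\ge\mu(Q)$ and
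> $$\max_{\xi\in\Xi}|g_j(\xi)\varphi_Q(\xi)-g_k(\xi)\varphi_P(\xi)|\le2\varepsilon.\tag{1}$$
> 5. Remove all beaten arms from $S$, unless this would leave $S$ empty.

The taper $\chi$ makes a finite frequency grid sufficient, however large the attack values are. For the classes below, step 4 is a convex feasibility problem in $(P,Q)$. We do not study its running time.

### 3.2 Analysis of Regret

We restrict only the tails of the clean rewards.

**Assumption 1.** Let $\psi:[0,1]\to[0,1]$ be continuous, concave and strictly increasing, with $\psi(0)=0$ and $\psi(1)=1$. Set $\psi(u)=1$ for $u>1$. The class $\mathcal F=\mathcal F_\psi$ consists of the laws satisfying
$$\mathbb E\big[|X|\mathbf 1\{|X|>L\}\big]\le\psi\big(\mathbb P(|X|>L)\big)\quad\text{for all }L\ge0,$$
and every $F_j$ belongs to it.

This class is convex, and its members have $\mathbb E|X|\le1$. By Jensen's and Hölder's inequalities, it covers the following cases:

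- $|X|\le1$, with $\psi(u)=u$;
- $\mathbb Ee^{X^2}\le e$, with $\psi(u)=u\sqrt{\log(e/u)}$;
- $\mathbb E|X|^q\le1$ for some $q>1$, with $\psi(u)=u^{1-1/q}$.

Test (1) shows that $Dh$ is small, where $D=\varphi_j\varphi_Q-\varphi_k\varphi_P$. The error in the difference of means is $|D'(0)|$. We cannot simply divide by $h$, because for large $\rho$ the adversary can make $h$ vanish at most frequencies. The next lemma finds one frequency at which $h$ and $D$ are both large enough.

**Lemma 1 (Weighted Bernstein inequality).** *Let $H$ be a nonnegative measure on $\mathbb R$ with $H(\mathbb R)\le1$ and $H(\{0\})\ge p$, and let $h(x)=\int e^{ixt}dH(t)$. Let $D$ be entire, with $D(0)=0\ne D'(0)$ and $|D(z)|\le Me^{\sigma|\operatorname{Im}z|}$ for some $M,\sigma>0$. Then there is a real $x\neq0$ such that*
$$\left|\frac{D(x)}{x}\right|\ge\frac{|D'(0)|}{e}\qquad\text{and}\qquad\operatorname{Re}h(x)\ge\kappa\Big(1+\frac1{\sigma|x|}\Big).$$
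*In particular, $|D'(0)|\le(e\sigma/\kappa)\sup_{\mathbb R}|Dh|$.*

The conclusion does not involve $M$. This is why bounded rewards incur no extra factor depending on the gaps.

For $\Delta_j>0$, define $u_j=\psi^{-1}(\Delta_j/50)$.

**Theorem 1.** *Let Assumption 1 hold, and let $T\ge3$ and $\delta=1/T$. For every $\rho<1$ and every blind adversary, CR-Elim satisfies both*
$$\bar R_T\le2+C\sum_{j:\Delta_j>0}\frac{\Delta_j}{(\kappa u_j)^2}\log\frac{KT}{\kappa u_j}\qquad\text{and}\qquad\bar R_T\le C\,T\,\psi\!\left(\frac1\kappa\sqrt{\frac{K\log T}{T}}\right).$$

Thus $\bar R_T=\mathcal O(\log T)$ on every instance, with no relation required between $\rho$ and the gaps. There is also a guarantee for individual trajectories.

**Theorem 2.** *Let Assumption 1 hold. For every $\rho<1$ and every blind adversary, with probability at least $1-\delta$, CR-Elim satisfies*
$$\sup_{T\ge1}R_T\le C\sum_{j:\Delta_j>0}\frac{\Delta_j}{(\kappa u_j)^2}\log\frac{K}{\delta\kappa u_j}.$$

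**Corollary 1.** *Let $\rho<1$, let the adversary be blind, and take $\delta=1/T$. For rewards in $[-1,1]$,*
$$\limsup_{T\to\infty}\frac{\bar R_T}{\log T}\le\frac{C\log^4(e/p)}{p^2}\sum_{j:\Delta_j>0}\frac1{\Delta_j}.$$
*For Gaussian arms $\mathcal N(\mu_j,\sigma_j^2)$ with unknown $|\mu_j|,\sigma_j\le1/2$, the same bound holds with $\log(e/\Delta_j)/\Delta_j$ in place of $1/\Delta_j$.*

## 4 Limits of Any Defense

### 4.1 Blind Adversaries

The following lower bounds use i.i.d. attack values. They hold even if the player knows $\rho$, $T$ and the law of the attack.

**Theorem 3.** *Let $\psi$ be as in Assumption 1, and let $0<\rho<1$.*

*(a) For every algorithm and every $T$, there are arms in $\mathcal F_\psi$ and a blind adversary with*
$$\bar R_T\ge\frac T{62}\,\psi\big(\sqrt{\nu K/T}\big).$$

*(b) Fix $u\in(0,1]$ and $L=\psi(u)/u$. All laws on $\{0,L\}$ with mean at most $\psi(u)$ lie in $\mathcal F_\psi$. There is a blind adversary with the following property. Suppose an algorithm has $\bar R_T=o(T^c)$ for every $c>0$ on every instance made of these laws. Then on each such instance with $\mu^*<\psi(u)$, every suboptimal arm satisfies*
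$$\liminf_{T\to\infty}\frac{\mathbb ET_j}{\log T}\ge\frac{\nu L^2}{\Delta_j^2}.$$

Note that $\nu\ge\rho/(4p^2)$. By concavity of $\psi$, part (a) and Theorem 1 differ by a factor of at most $C\log^2(e/p)\sqrt{\log T/\rho}$, uniformly over $\psi$.

Taking $u=1$ in part (b) gives $\liminf\bar R_T/\log T\ge\nu\sum_j1/\Delta_j$ on every Bernoulli instance with $\mu^*<1$. For $\rho\ge1/2$, this matches Corollary 1 up to the factor $C\log^4(e/p)$.

For a general class and $\Delta\le1/2$, take $u=\psi^{-1}(2\Delta)$, one arm of mean $\Delta$, and all other means zero. Each suboptimal arm is then pulled at least $(4\nu-o(1))\log T/\psi^{-1}(2\Delta)^2$ times in expectation. Comparing with Theorem 1 gives the following orders for fixed $\rho$ and $q$.

| Clean rewards | Worst-case pulls at gap $\Delta$, as $T\to\infty$, up to constants | Minimax regret for $T\ge 2K$, up to $\mathcal O(\sqrt{\log T})$ |
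|---|---|---|
| bounded | $\Delta^{-2}\log T$ | $\sqrt{KT}$ |
| sub-Gaussian | $\Delta^{-2}\log(1/\Delta)\log T$ | $\sqrt{KT\log(T/K)}$ |
| bounded $q$-th moment | $\Delta^{-2q/(q-1)}\log T$ | $K^{\frac{q-1}{2q}}T^{\frac{q+1}{2q}}$ |

Without attacks, a bounded second moment already suffices for $\mathcal O(\Delta^{-2}\log T)$ pulls (Bubeck, Cesa-Bianchi, and Lugosi 2013). The damage done by a blind attack is therefore governed by the tails of the *clean* rewards.

### 4.2 Adversaries with Side Information

**Theorem 4.** *Let $0<\rho<1$. For any algorithm, consider the supremum of $\bar R_T$ over reward laws on $[-1,1]$ and over adversaries.*

*(a) If $\eta_t$ may depend on $I_t$, but not on the current rewards, the supremum is at least $(1-1/K)\rho T$. For a deterministic algorithm, the same bound holds with blind adversaries.*

*(b) If $\eta_t$ may depend on $(\tilde X_{1,t},\dots,\tilde X_{K,t})$, but not on $I_t$, the supremum is at least $(1-1/K)\rho T/(2-\rho)$.*

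## 5 Conclusion

Unbounded attack values alone impose no threshold on the attack probability. Against a blind adversary, bounded rewards admit regret of the attack-free order for every $\rho<1$, while heavier tails carry the costs given by Theorems 1 and 3. We leave open whether the powers of $\log(e/p)$ and the factor $\sqrt{\log T}$ in the minimax bound can be removed, and what the sharp dependence is as $\rho\to0$.

# Supplementary Materials

## A Proof of Lemma 1

Replacing $D(z)$ by $D(z/\sigma)$, and $H$ by its image under $t\mapsto t/\sigma$, we may assume $\sigma=1$. The function $f(z)=D(z)/(zD'(0))$ is entire. It satisfies $f(0)=1$ and $|f(z)|\le M'e^{|y|}/|z|$ for some $M'$, where $z=x+iy$.

Put $\ell=\log(1/\kappa)$ and $s=\log(e/p)\ge1$. Then $\ell=s-1+2\log s+\log25$, so $3<\ell\le3.3s$. It follows that
$$\kappa(3+2\ell)\le\kappa\ell^2\le p/2.\tag{2}$$

**A potential for $H$.** Define
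$$U(z)=\int\frac{1-e^{-|ty|}\cos(tx)}{|t|}\,dH(t),$$
where the integrand is $|y|$ at $t=0$. The integrand lies between $0$ and $|x|+|y|$, and it is harmonic in each open half-plane $\pm y>0$. Hence $U$ is continuous, even in $y$, and harmonic off the real axis. Since $H$ is nonnegative and $H(\{0\})\ge p$,
$$U(0)=0,\qquad U(z)\ge p|y|,\qquad\partial_yU(x+i0^+)=\operatorname{Re}h(x).\tag{3}$$
The last identity follows by dominated convergence, because the difference quotients of the integrand are bounded by $1$ and tend to $\cos(tx)$.

**A comparison function.** With $\zeta=x+i|y|$, define
$$V(z)=\frac p2|y|+2\kappa\int_\kappa^1\log\frac{|\zeta+ia|}{a\,|\zeta+i|}\,\frac{da}a .$$
This function is also continuous, even in $y$, and harmonic off the real axis. The logarithm vanishes at $z=0$ and is at most $\log(1/a)$. By (2),
$$V(0)=0,\qquad V(z)\le\frac p2|y|+\kappa\ell^2\le\frac p2(|y|+1).\tag{4}$$
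Using $x^2+a^2\le(|x|+a)^2$ and then (2),
$$\begin{aligned}\partial_yV(x+i0^+)&=\frac p2+2\kappa\int_\kappa^1\Big(\frac1{x^2+a^2}-\frac1{a(1+x^2)}\Big)da\\&\ge\frac p2+\frac{2\kappa}{|x|+\kappa}-2\kappa(1+\ell)\ \ge\ \kappa+\frac{2\kappa}{|x|+\kappa}.\end{aligned}\tag{5}$$

**The maximum principle.** Let
$$W=\frac p2\log|f|+V-U .$$
This function is upper semicontinuous on $\mathbb C$ and subharmonic off the real axis, and $W(0)=0$. By (3) and (4),
$$W(z)\le\frac p2\big(\log M'+1-\log|z|\big)\to-\infty\quad\text{as }|z|\to\infty .$$
So $W$ attains a maximum, which is nonnegative. A maximum inside an open half-plane would make $W$ constant there, which is impossible. The maximum is therefore attained at a real point $x$.

At this point $U(x)\ge0$ and $V(x)\le p/2$. Thus $0\le W(x)\le\frac p2(\log|f(x)|+1)$, which gives $|f(x)|\ge1/e$. This is the first claim.

Since $f(x)\neq0$, the function $\log|f|$ is smooth near $x$. Divide the inequality
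$$W(x+iy)+W(x-iy)-2W(x)\le0$$
by $2y$ and let $y\downarrow0$. The contribution of $\log|f|$ tends to zero, leaving $\partial_yV(x+i0^+)\le\partial_yU(x+i0^+)$. By (3) and (5),
$$\operatorname{Re}h(x)\ge\kappa+\frac{2\kappa}{|x|+\kappa}.$$
Because $|h|\le1$, this forces $|x|>\kappa$. Hence $\operatorname{Re}h(x)\ge\kappa+\kappa/|x|$, which is the second claim. Multiplying the two claims gives the final statement. ∎

## B Technical Lemmas

We use two standard facts.

**Freedman's inequality** (Freedman 1975). Suppose a martingale starts at $0$, has increments bounded by $2$, and has conditional variances summing to at most $n$. Then its final value exceeds $\sqrt{2n\lambda}+4\lambda/3$ with probability at most $e^{-\lambda}$.

**Change of measure** (Lattimore and Szepesvári 2020, Theorem 14.2 and Lemma 15.1). Suppose two bandits with i.i.d. observations differ only at arm $j$, where their observation laws are $G$ and $G'$. For every algorithm and every event $E$ determined by the first $T$ rounds,
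$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp\big(-\mathbb E[T_j]\,\mathrm{KL}(G\|G')\big).\tag{6}$$

Lemmas 2 to 4 concern CR-Elim under Assumption 1, run indefinitely against a blind adversary. For each phase, define the random measure
$$H=\frac1{n|S|}\sum_{t\text{ in the phase}}\big(p\,\delta_0+\rho\,\chi(\eta_t)\,\delta_{\eta_t}\big),$$
where $\delta_x$ is the unit mass at $x$. Let $h(\xi)=\int e^{i\xi t}dH(t)$. On every trajectory,
$$H(\mathbb R)\le1,\qquad H(\{0\})\ge p,\qquad|h'|\le\max_x|x|\chi(x)=\frac1{2\varepsilon}.\tag{7}$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following holds in every phase. Each $j\in S$ is pulled at most $2n$ times, and $|g_j-\varphi_jh|\le\varepsilon$ on $\Xi$.*

**Proof:** Condition on the history at the start of phase $m$. Fix $j\in S$ and $\xi\in\Xi$. Put $Y_t=\mathbf 1\{I_t=j\}\chi(X_t)e^{i\xi X_t}$ and $Z_t=B_t\eta_t$. By blindness, $I_t$, $\tilde X_{j,t}$ and $Z_t$ are independent given $\mathcal H_{t-1}$. The function $\chi$ is $(\varepsilon/2)$-Lipschitz and $\mathbb E|\tilde X_{j,t}|\le1$, so
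$$\Big|\mathbb E[Y_t\mid\mathcal H_{t-1}]-\frac{\varphi_j(\xi)}{|S|}\,\mathbb E\big[\chi(Z_t)e^{i\xi Z_t}\mid\mathcal H_{t-1}\big]\Big|\le\frac\varepsilon{2|S|}.$$
Summing over the phase shows that $\frac1n\sum_t\mathbb E[Y_t\mid\mathcal H_{t-1}]$ is within $\varepsilon/2$ of $\varphi_j(\xi)h(\xi)$.

The real and imaginary parts of $Y_t-\mathbb E[Y_t\mid\mathcal H_{t-1}]$ are bounded by $2$ and have conditional variance at most $1/|S|$. By Freedman's inequality, outside probability $4e^{-\lambda}$,
$$\Big|g_j(\xi)-\frac1n\sum_t\mathbb E[Y_t\mid\mathcal H_{t-1}]\Big|\le\sqrt2\Big(\sqrt{\frac{2\lambda}n}+\frac{4\lambda}{3n}\Big)\le\frac{2\varepsilon}5+\frac{4\sqrt2\,\varepsilon^2}{75}\le\frac\varepsilon2.$$
The number of pulls of $j$ has mean $n$. By the same inequality, it exceeds $2n$ with probability at most $e^{-\lambda}$.

Since $|\Xi|=2\cdot8^m+1$, the phase fails with probability at most $K(4|\Xi|+1)e^{-\lambda}\le9K8^me^{-\lambda}=\delta2^{-m}$. Summing over $m$ completes the proof. ∎

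The next lemma is deterministic on $\mathcal E$, so the dependence of $H$ on the data causes no difficulty.

**Lemma 3.** *On $\mathcal E$, the following holds in every phase for all $j,k\in S$. The pair $(P,Q)=(F_j,F_k)$ satisfies (1). If $\varepsilon\le\kappa$, then every pair $P,Q\in\mathcal F_\psi$ satisfying (1) has*
$$\big|(\mu_j-\mu_k)-(\mu(P)-\mu(Q))\big|\le48\,\psi(\varepsilon/\kappa).$$

**Proof:** The first claim follows from
$$g_j\varphi_k-g_k\varphi_j=(g_j-\varphi_jh)\varphi_k-(g_k-\varphi_kh)\varphi_j.$$
For the second, let $D=\varphi_j\varphi_Q-\varphi_k\varphi_P$. The quantity to be bounded is $|D'(0)|$.

**Extending the test to all frequencies.** By (1) and Lemma 2, $|Dh|\le4\varepsilon$ on $\Xi$. We have $|D|\le2$ and $|D'|\le4$. By (7), $Dh$ is Lipschitz with constant $4+1/\varepsilon\le3/\varepsilon$. Every point of $[-1/\varepsilon,1/\varepsilon]$ is within $\varepsilon^2/2$ of $\Xi$, so $|Dh|\le6\varepsilon$ on this interval. Outside it, $|Dh|\le2\le2\varepsilon|\xi|$. Thus
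$$|D(\xi)h(\xi)|\le6\varepsilon(1+|\xi|)\quad\text{for all real }\xi.\tag{8}$$

**Clipping the clean laws.** Let $u=\varepsilon/\kappa\le1$ and $L=\psi(u)/u\ge1$. For a law in $\mathcal F_\psi$, put $v=\mathbb P(|X|>L)$. Then
$$\mathbb E(|X|-L)_+\le\psi(v)-Lv\le\psi(u).$$
The last step uses monotonicity if $v\le u$. If $v>u$, concavity gives $\psi(v)\le Lv$.

Define $D_L$ in the same way as $D$, after clipping each of the four laws to $[-L,L]$. Clipping changes each characteristic function by at most $\psi(u)|\xi|$. Hence, for real $\xi$,
$$|D(\xi)-D_L(\xi)|\le4\psi(u)|\xi|,\qquad|D'(0)-D_L'(0)|\le4\psi(u).\tag{9}$$
The function $D_L$ is entire, with $D_L(0)=0$ and $|D_L(z)|\le2e^{2L|\operatorname{Im}z|}$.

**Applying Lemma 1.** If $D_L'(0)=0$, then (9) finishes the proof. Otherwise, Lemma 1 with $\sigma=2L\ge1$ gives a real $x\ne0$ such that
$$|D_L'(0)|\le e\left|\frac{D_L(x)}x\right|,\qquad|xh(x)|\ge\frac{\kappa(1+|x|)}{2L}.$$
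By (8), $|D(x)/x|\le12\varepsilon L/\kappa=12\psi(u)$. By (9), $|D_L(x)/x|\le16\psi(u)$, and so $|D'(0)|\le(4+16e)\psi(u)\le48\psi(u)$. ∎

**Lemma 4.** *On $\mathcal E$, the total number of pulls of a suboptimal arm $j$ is at most*
$$\frac{280}{(\kappa u_j)^2}\log\frac{144K}{\delta(\kappa u_j)^4}\le\frac C{(\kappa u_j)^2}\log\frac K{\delta\kappa u_j}.$$

**Proof:** By the first claim of Lemma 3, an optimal arm $k$ is never beaten. It therefore stays in $S$, and the exception in step 5 never applies.

Let $m_j$ be the first phase with $2^{-m_j}\le\kappa u_j$, so that $2^{m_j}\le2/(\kappa u_j)$. Suppose $j$ is active in this phase and $k$ does not beat it. Then some pair with $\mu(P)\ge\mu(Q)$ satisfies (1). Lemma 3 gives $\Delta_j\le48\psi(u_j)=48\Delta_j/50$, a contradiction.

Thus $j$ is pulled only in phases $m\le m_j$. By Lemma 2, it is pulled at most $52\cdot4^m\log(9K16^m/\delta)$ times in phase $m$. The sum over $m\le m_j$ is at most $70\cdot4^{m_j}\log(9K16^{m_j}/\delta)$, which gives the first bound. The second follows from $\kappa u_j\le1/25$. ∎

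The last lemma constructs the attack used for the lower bounds.

**Lemma 5.** *Fix $L>0$. There is a blind adversary with i.i.d. attack values and the following property. Let $G_a$ be the observation law of an arm whose clean reward is $L$ times a $\mathrm{Bernoulli}(a)$ variable. Then $\mathrm{KL}(G_a\|G_b)\le(a-b)^2/\nu$ for all $a,b\in[0,1]$.*

**Proof:** Let $\theta=(1-p)/(1+p)$ and $G_0(Lr)=p\,\theta^{|r|}$ for $r\in\mathbb Z$. This is a probability law with mass $p$ at zero. Draw $\eta_t$ from $G_0$ conditioned to be nonzero, so that $B_t\eta_t\sim G_0$. Then $G_1$ is the translate of $G_0$ by $L$, and $G_a=(1-a)G_0+aG_1$.

The ratio $G_1/G_0$ equals $1/\theta$ on $\{r\ge1\}$, a set of $G_0$-mass $\theta/(1+\theta)$. It equals $\theta$ elsewhere. Therefore
$$\sum\frac{(G_1-G_0)^2}{G_0}=\frac{\theta^{-1}+\theta^2}{1+\theta}-1=\frac{(1-\theta)^2}\theta=\frac1\nu.$$
By the symmetry $r\mapsto1-r$, the same identity holds with $G_1$ in the denominator. The KL divergence is at most the chi-square divergence, and $1/G_b\le(1-b)/G_0+b/G_1$. Hence
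$$\mathrm{KL}(G_a\|G_b)\le(a-b)^2\sum\frac{(G_1-G_0)^2}{G_b}\le\frac{(a-b)^2}\nu.\qquad∎$$

## C Proofs of Theorems 1 and 2

Since $R_T=\sum_j\Delta_jT_j$, Theorem 2 follows from Lemmas 2 and 4.

All gaps are at most $2$. With $\delta=1/T$, the event $\mathcal E^c$ therefore contributes at most $2$ to $\bar R_T$. This proves the first bound of Theorem 1.

For the second bound, let $w=\kappa^{-1}\sqrt{K\log T/T}$. If $w>1$, use $\bar R_T\le2T$. Otherwise $K\le T$, and we split the suboptimal arms into two groups.

Arms with $u_j\le w$ have $\Delta_j\le50\psi(w)$. Together they contribute at most $50T\psi(w)$.

An arm with $u_j>w$ has $\kappa u_j\ge T^{-1/2}$. The function $\psi(u)/u^2$ is decreasing, so by Lemma 4, on $\mathcal E$,
$$\Delta_jT_j\le\frac{C\psi(u_j)\log T}{\kappa^2u_j^2}\le\frac{C\psi(w)\log T}{\kappa^2w^2}=\frac{CT\psi(w)}K.$$
There are at most $K$ such arms. Finally, $\psi(w)\ge w\ge1/T$, so the contribution of $\mathcal E^c$ is at most $2T\psi(w)$. ∎

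## D Proof of Corollary 1

For bounded rewards, take $\psi(u)=u$. Then $u_j=\Delta_j/50$, and the claim follows from Theorem 1.

For the Gaussian arms,
$$\mathbb Ee^{X^2}=(1-2\sigma_j^2)^{-1/2}\exp\frac{\mu_j^2}{1-2\sigma_j^2}\le\sqrt{2e}\le e.$$
For any event $E$ of positive probability, Jensen's inequality gives $\exp\big((\mathbb E[|X|\mid E])^2\big)\le e/\mathbb P(E)$. So Assumption 1 holds with $\psi(u)=u\sqrt{\log(e/u)}$.

Since $\psi(u)\le\sqrt u$, we have $u_j\ge(\Delta_j/50)^2$. Therefore
$$u_j^{-2}=2500\,\Delta_j^{-2}\log(e/u_j)\le C\Delta_j^{-2}\log(e/\Delta_j),$$
and Theorem 1 gives the claim. ∎

## E Proof of Theorem 3

For $u\in(0,1]$, let $L=\psi(u)/u$ and use the adversary of Lemma 5. Give arm $j$ the reward $L\cdot\mathrm{Bernoulli}(a_j)$, with $a_j\le u$. Concavity gives $a_jL\le\psi(a_j)$, so these laws lie in $\mathcal F_\psi$. When $\psi(u)=u^{1-1/q}$, they also satisfy $\mathbb E|X|^q\le1$.

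**Part (a).** Take $u=\min\{1,\sqrt{\nu K/(2T)}\}$. In the first instance, set $a_1=u/2$ and all other parameters to zero. Some arm $j\ne1$ has $\mathbb ET_j\le T/(K-1)\le2T/K$. The second instance changes $a_j$ to $u$. By Lemma 5,
$$\mathbb E[T_j]\,\mathrm{KL}(G_0\|G_u)\le\frac{2Tu^2}{K\nu}\le1.$$
Let $E=\{T_1\le T/2\}$. The regret is at least $T\psi(u)/4$ on $E$ in the first instance, and on $E^c$ in the second. By (6), one of the two instances has $\bar R_T\ge T\psi(u)/(16e)$. Concavity gives $\psi(u)\ge\psi(\sqrt{\nu K/T})/\sqrt2$, and $16e\sqrt2<62$.

**Part (b).** We follow the argument of Lai and Robbins (1985). Let $a^*=\max_ka_k<u$, fix a suboptimal arm $j$, and choose $b\in(a^*,u]$. Form a second instance by changing $a_j$ to $b$. Applying (6) and Lemma 5 with $E=\{T_j>T/2\}$ gives
$$\bar R_T+\bar R_T'\ge\frac T4\min\{\Delta_j,(b-a^*)L\}\exp\Big(-\frac{(b-a_j)^2}\nu\,\mathbb ET_j\Big).$$
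The left side is $o(T^c)$ for every $c>0$. Hence $\liminf\mathbb ET_j/\log T\ge\nu/(b-a_j)^2$. Letting $b\downarrow a^*$ and using $\Delta_j=(a^*-a_j)L$ completes the proof. ∎

## F Proof of Theorem 4

**Part (a).** In instance $k$, arm $k$ is $\mathrm{Bernoulli}(\rho)$ and all other arms pay zero. Set $\eta_t=\mathbf 1\{I_t\ne k\}$. Whatever arms are pulled, the observations are i.i.d. $\mathrm{Bernoulli}(\rho)$. The law of the pulls is therefore the same in all $K$ instances. Some $k$ has $\mathbb ET_k\le T/K$, and in that instance $\bar R_T\ge(1-1/K)\rho T$.

For a deterministic algorithm, $I_t$ is $\mathcal H_{t-1}$-measurable, so this adversary is blind.

**Part (b).** Let $a=1/(2-\rho)$ and $M>1$. In instance $k$, all rewards lie in $\{-1,1\}$. Arm $k$ pays $1$ with probability $a$, and every other arm pays $1$ with probability $1/2$. The gap is $2a-1=\rho/(2-\rho)$. The adversary draws $\eta_t$ uniformly from $[0,M]$ if $\tilde X_{k,t}=1$, and sets $\eta_t=0$ otherwise.

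Whichever arm is pulled, a uniform value is added with probability $a\rho$. Given that this happens, the observation law is within total variation $1/M$ of the uniform law on $[0,M]$. Moreover,
$$a(1-\rho)=1-a=\frac{1-a\rho}2 .$$
So for every arm, each of the unshifted values $\pm1$ is observed with probability $1-a$. All observation laws, in all instances, are therefore within total variation $1/M$ of the single law
$$G=(1-a)(\delta_{-1}+\delta_1)+a\rho\,\mathrm{Unif}[0,M].$$
Choose $k$ with $\mathbb ET_k\le T/K$ when every arm has observation law $G$. Coupling the observations round by round shows that in instance $k$,
$$\bar R_T\ge\frac{\rho T}{2-\rho}\Big(1-\frac1K-\frac TM\Big).$$
Letting $M\to\infty$ completes the proof. ∎
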